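\documentclass[12pt,a4paper,reqno,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{example}[lemma]{Example}
\newtheorem{setting}[lemma]{Setting}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title[MLP and the curse of dimensionality in $L^\infty$-sense]{Multilevel Picard approximations for parabolic partial differential equations with Lipschitz coefficients can suffer from the curse of dimensionality in $L^\infty$-sense}
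\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For semilinear parabolic PDEs whose coefficients have dimension-independent Lipschitz constants, multilevel Picard approximations are known to overcome the curse of dimensionality in $L^\fp$-sense for every fixed finite $\fp$. We prove that this fails in the supremum norm. If the error of a realization is measured in $L^q([0,1]^d)$, $q\in[1,\infty]$, then the worst-case effort of the scheme is $\exp(\Theta(\min\{q,d\}))$, up to factors polynomial in $d$ and in the reciprocal of the accuracy. The lower bound concerns this scheme, not arbitrary algorithms. It holds for all discretization parameters, with high probability, for a linear PDE whose coefficients are ReLU networks. If the terminal condition or the diffusion coefficient is bounded by a polynomial in $d$, then the effort is polynomial even for $q=\infty$. The main step is the construction, for large $d$, of a driftless SDE with $1$-Lipschitz coefficient whose flow, with high probability, carries some point of the unit cube to distance $e^{\kappa d}$ in unit time. This is optimal up to the value of $\kappa$.
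\end{abstract}
\maketitle

\section{Introduction}

Monte Carlo methods compute single values of solutions of parabolic partial differential equations (PDEs) with an effort that depends only mildly on the dimension $d$. Often, however, the solution is needed as a function on a whole region. A natural way to obtain such a function is to freeze the random numbers and let the starting point vary. Many proofs that deep neural networks (DNNs) approximate PDE solutions without the \emph{curse of dimensionality} construct their networks in this way. It is therefore important to know in which norms a frozen realization is accurate at a cost polynomial in $d$ and in the reciprocal of the accuracy $\epsilon$.

For semilinear PDEs the basic methods are the multilevel Picard (MLP) approximations of \cite{EHJK,HJKNW}. They were extended to Lipschitz drift and diffusion coefficients in \cite{HJKN}, with errors measured in $L^2$. Next, \cite{HJKP} obtains $L^\fp$-estimates for semilinear heat equations, and \cite{Ngu} allows gradient-dependent nonlinearities there. For general Lipschitz coefficients, Neufeld and Nguyen \cite[Theorem~1.1]{NN} show for every fixed $\fp\in[2,\infty)$ that an effort of order $d^\eta\epsilon^{-(4+\delta)}$ gives an approximation $U$ of the solution $u$ with
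\begin{equation}\label{known}
\sup_{t\in[0,T],\,x\in[0,1]^d}\bigl(\E[|U(t,x)-u(t,x)|^\fp]\bigr)^{1/\fp}\le\epsilon .
\end{equation}
Integrating such an estimate in $x$ and selecting a realization, they obtain DNN approximations in $L^\fp([0,1]^d)$, see \cite[Theorem~1.4]{NN}. The same selection argument is used in \cite{AJKKP,CHW,LY,MS}. Since the exponent $4+\delta$ does not depend on $\fp$, one may expect that the supremum in \eqref{known} can be moved inside the expectation. For the linear heat equation, uniform Monte Carlo estimates of this kind are proved in \cite{GGJKS}.

The negative results known to us are of a different nature. In \cite{HJK} the multilevel Monte Carlo Euler method diverges because a coefficient grows superlinearly. In \cite{HN} MLP approximations suffer from the curse of dimensionality because of a gradient-dependent nonlinearity. Both examples lie outside the assumptions of \cite{NN}. Furthermore, \cite{BGV,GLT} give lower bounds for recovering an unknown network from point values, whereas here the coefficients are known.

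Our question also concerns stochastic flows. Their uniform growth is usually bounded by chaining, see \cite{Kun,IS,Sch}. Chaining needs moments of order larger than $d$ and so produces constants exponential in $d$. In fixed dimension and for large times, \cite{CSS,SS} show that starting points selected in hindsight can move much faster than any fixed point. We are not aware of an earlier example in which a flow with dimension-independent Lipschitz constant attains the exponential dependence on $d$.

\medskip\noindent
This article makes two contributions.
\begin{enumerate}[(A)]
\item We determine how far the $L^\fp$-theory of \cite{NN} extends. For errors in $L^q([0,1]^d)$ the worst-case effort of MLP approximations is exponential in $\min\{q,d\}$, up to polynomial factors (Theorems~\ref{lower} and~\ref{upper}). Hence, for exponents $q=q_d$, the effort is polynomial if and only if $q_d=O(\ln d)$.
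\item We show that the chaining bound for flows of driftless stochastic differential equations (SDEs) with Lipschitz coefficient is attained, up to an absolute constant in the exponent (Theorem~\ref{flow}).
\end{enumerate}

\subsection{Notations}
The symbol $\norm{\cdot}$ stands for the Euclidean norm of vectors and the Frobenius norm of matrices. For a random vector $\xi$ we write $\norm{\xi}_p=(\E[\norm{\xi}^p])^{1/p}$, and $\norm{\cdot}_{L^q}$ is the norm of $L^q([0,1]^d)$. Unless stated otherwise, $C\ge1$ denotes a constant which depends only on the numbers $c,T$ below and may change from line to line. Flows of SDEs are taken in their continuous version.

\subsection{A mathematical framework for MLP approximations}
We use the assumptions and the scheme of \cite[Theorem~1.1]{NN}.

\begin{setting}\label{set}
Let $T\in(0,\infty)$, $c\in[4,\infty)$. For $d\in\N$ let $\cC_d$ be the set of all $(\mu,\sigma,f,g)$, where $\mu\colon\R^d\to\R^d$, $\sigma\colon\R^d\to\R^{d\times d}$, $f\colon\R\to\R$, $g\colon\R^d\to\R$ satisfy for all $x,y\in\R^d$, $v,w\in\R$ that
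\begin{gather*}
\max\{|Tf(0)|,|g(0)|,\norm{\mu(0)},\norm{\sigma(0)}\}\le cd^c,\qquad |g(x)|\le c(d^c+\norm{x}^2)^{1/2},\\
\max\{\sqrt T|g(x)-g(y)|,\norm{\mu(x)-\mu(y)},\norm{\sigma(x)-\sigma(y)}\}\le c\norm{x-y},
\end{gather*}
and $|f(v)-f(w)|\le c|v-w|$. For such data let $u$ be the unique at most polynomially growing viscosity solution of
\[
\partial_tu+\tfrac12\operatorname{trace}(\sigma\sigma^\top\operatorname{Hess}_xu)+\langle\mu,\nabla_xu\rangle+f(u)=0,\qquad u(T,\cdot)=g .
\]
For $\theta\in\bigcup_{n\in\N}\Z^n$ let $\ft^\theta$ be uniformly distributed on $[0,1]$ and let $W^\theta$ be a standard Brownian motion in $\R^d$, all of them independent. For $K\in\N$, $0\le t\le s\le T$, $x\in\R^d$ define the Euler--Maruyama approximations by
\[
Y^{\theta,K,t,x}_s=x+\int_t^s\mu\bigl(Y^{\theta,K,t,x}_{\underline r}\bigr)\,dr+\int_t^s\sigma\bigl(Y^{\theta,K,t,x}_{\underline r}\bigr)\,dW^\theta_r,
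\]
where $\underline r=\max\{t,\frac TK\lfloor \frac{Kr}T\rfloor\}$. Let $S^\theta_t=t+(T-t)\ft^\theta$, let $U^{\theta,K}_{-1,m}=U^{\theta,K}_{0,m}=0$, and for $n,m\in\N$ let
\begin{multline}\label{mlp}
U^{\theta,K}_{n,m}(t,x)=\frac1{m^n}\sum_{i=1}^{m^n}g\bigl(Y_T^{(\theta,0,-i),K,t,x}\bigr)\\
+\sum_{\ell=0}^{n-1}\frac{T-t}{m^{n-\ell}}\sum_{i=1}^{m^{n-\ell}}\bigl(f\circ U^{(\theta,\ell,i),K}_{\ell,m}-\mathbf 1_{\N}(\ell)f\circ U^{(\theta,-\ell,i),K}_{\ell-1,m}\bigr)\Bigl(S_t^{(\theta,\ell,i)},Y^{(\theta,\ell,i),K,t,x}_{S_t^{(\theta,\ell,i)}}\Bigr).
\end{multline}
\end{setting}

Existence and uniqueness of $u$, together with its Feynman--Kac representation, are given by \cite[Theorem~1.1]{BHJ}. One value of $U^{0,K}_{n,m}$ requires at least $m^n$ evaluations of $g$. In the cost model of \cite{NN} its effort is at most $3cd^cK(3m)^n$, see the proof of \cite[Theorem~1.1]{NN}.

\subsection{MLP approximations can suffer from the curse of dimensionality in $L^\infty$-sense}

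\begin{theorem}\label{lower}
Assume Setting~\ref{set}. There exist $\kappa,C\in(0,\infty)$, depending only on $c$ and $T$, and for every $d\in\N$ there exist data $(\mu,\sigma,0,g)\in\cC_d$ with the following properties.
\begin{enumerate}[(i)]
\item The function $u(0,\cdot)$ is affine on $[0,1]^d$. The functions $\mu$, $g$, and $\sigma(\cdot)v$, $v\in\R^d$, are realizations of ReLU networks with at most $Cd^4$ parameters, whose layer dimensions do not depend on $v$.
\item For all $q\in[1,\infty]$ and $n,m,K\in\N$ with $\min\{q,d\}\ge C$ and $m^n\le e^{\kappa\min\{q,d\}}$ we have
\[
\P\Bigl(\norm{U^{0,K}_{n,m}(0,\cdot)-u(0,\cdot)}_{L^q}\le1\Bigr)\le\exp\bigl(-\kappa m^n\min\{q,d\}\bigr).
\]
\end{enumerate}
\end{theorem}

Some remarks are in order. For $q=\infty$, exponentially many evaluations of $g$ are needed even for accuracy $1$, however fine the time grid is. In particular, the supremum in \eqref{known} cannot be moved inside the expectation. The theorem is a statement about typical realizations. It does not follow from the elementary fact that the $L^q(\P)$-norm of a geometric Brownian motion grows exponentially in $q$, which is caused by rare realizations.

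Since $f=0$ in the example, the theorem also applies to the plain Monte Carlo Euler method. For $q=\infty$ and $K\ge m^n$, Corollary~\ref{anyf} gives an exponential lower bound for general Lipschitz nonlinearities.

By item~(i), the realizations of $U^{0,K}_{n,m}(0,\cdot)$ are networks of the kind used to prove \cite[Theorem~1.4]{NN}. That proof, which bounds the mean error and then selects a realization, therefore cannot be extended to the supremum norm. Theorem~\ref{lower} is not a lower bound for arbitrary networks or algorithms, as the solution itself is affine on the cube.

\subsection{The exponential dependence on $\min\{q,d\}$ is sharp}

\begin{theorem}\label{upper}
Assume Setting~\ref{set}. Let $\fp\in[2,\infty)$, $\delta\in(0,1)$, and $M_n=\lfloor\exp(\sqrt{\ln n})\rfloor$, $n\in\N$. There exists $C\in(0,\infty)$, depending only on $c,T,\fp,\delta$, such that the following holds for all $d\in\N$, $q\in[1,\infty]$, $\epsilon\in(0,1)$.
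\begin{enumerate}[(i)]
\item There exists $n\in\N$ such that, with $m=M_n$ and $K=m^n$, we have for all data in $\cC_d$ that
\begin{gather*}
\Bigl\lVert\,\norm{U^{0,K}_{n,m}(0,\cdot)-u(0,\cdot)}_{L^q}\Bigr\rVert_\fp\le\epsilon,\\
3cd^cK(3m)^n\le Cd^Ce^{C\min\{q,d\}}\epsilon^{-(4+\delta)} .
\end{gather*}
\item On the subclass of data with $\sup_x|g(x)|\le cd^c$ or $\sup_x\norm{\sigma(x)}\le cd^c$, item~(i) holds without the factor $e^{C\min\{q,d\}}$.
\end{enumerate}
\end{theorem}

The choices $m=M_n$, $K=m^n$ and the exponent $4+\delta$ are those of \cite{NN}. Item~(ii) shows that the example in Theorem~\ref{lower} has to use the growth of both $g$ and $\sigma$.

\subsection{Lipschitz stochastic flows can grow exponentially in the dimension}

\begin{theorem}\label{flow}
There exists an absolute constant $\kappa>0$ with the following property. Let $c,T\in(0,\infty)$. For a $c$-Lipschitz function $\sigma\colon\R^d\to\R^{d\times d}$ with $\sigma(0)=0$ let $X^x_t=x+\int_0^t\sigma(X^x_s)\,dW_s$, where $W$ is a standard Brownian motion in $\R^d$.
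\begin{enumerate}[(i)]
\item For every $d\in\N$ and every such $\sigma$ we have $\E[\sup_{x\in[0,1]^d}\norm{X^x_T}]\le6\sqrt d\,e^{c^2Td}$.
\item If $d$ is sufficiently large, depending on $c$ and $T$, then there is such a $\sigma$ with
\[
\P\Bigl(\sup_{x\in[0,1]^d}\norm{X_T^x}\ge e^{\kappa c^2Td}\Bigr)\ge1-e^{-\kappa d}.
\]
\end{enumerate}
\end{theorem}

In contrast, each fixed $x\in[0,1]^d$ satisfies $\norm{X^x_T}_2\le\sqrt d\,e^{c^2T/2}$. Our lower bounds are asymptotic statements, and the constants $\kappa$ produced by the proofs are very small. A weaker form of the effect is visible in an elementary example.

\begin{example}\label{ex}
The function $\sigma(x)=xx^\top/\norm{x}$, $\sigma(0)=0$, is $\sqrt2$-Lipschitz, and its flow is $X^x_t=x\exp(\langle x,W_t\rangle/\norm{x}-t/2)$. Let $W_T^+$ be the componentwise positive part of $W_T$. If $W_T^+\ne0$, then $x=W_T^+/\norm{W_T^+}$ lies in $[0,1]^d$ and $\norm{X_T^x}=\exp(\norm{W_T^+}-T/2)$. Moreover, $\norm{W_T^+}/\sqrt d\to\sqrt{T/2}$ in probability.
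\end{example}

\subsection{Sketch of the proofs}
In Example~\ref{ex} the starting point guesses the direction of one Brownian increment and gains a factor $e^{\Theta(\sqrt d)}$. If it could guess the directions of the increments over $L$ consecutive time windows, it would gain $e^{\Theta(\sqrt{dL})}$. To take $L$ of order $d$ we have to overcome two obstacles.

First, about $d^2$ signs must be stored in $d$ coordinates and retrieved by Lipschitz coefficients. We attach two registers to each Brownian coordinate. The sign of one register is the current guess, and its magnitude determines what is written to the other register. This is a horseshoe, in the form of a second-order recurrence familiar from H\'enon maps \cite{DN}. A nested-interval argument shows that every sequence of signs is produced by some starting point.

Second, the guesses must be exchanged about $d$ times per unit time. Once the state is exponentially large, a Lipschitz drift changes it only at a bounded relative speed, so the drift cannot serve as a clock. We use the growing coordinate $R$ as the clock instead. The $l$-th guess is active only while $R\in8^l(1,16)$. During the $l$-th window this guess is correlated with the noise, and $R$ is pushed to the upper end of that range. There it waits, because the next guess is uncorrelated with the noise until the next window begins. We carry out this argument directly for the Euler--Maruyama scheme.

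For Theorem~\ref{upper} we pass from $L^p$ to the supremum norm with a dimension-dependent exponent $p$, as is done for the heat equation in \cite{GGJKS}. The factor $(p-1)^{n/2}e^{m^{p/2}/p}$ in \cite[Theorem~2.3]{NN} is too large for this purpose. We keep the error decomposition of \cite{HJKNW,HJKN,NN}, but replace the Marcinkiewicz--Zygmund inequality by a Bernstein-type argument. This reduces the factor to $pC^ne^m$.

Section~\ref{s2} proves Theorem~\ref{upper}. Section~\ref{s3} contains the construction and the proof of Theorem~\ref{flow}. Section~\ref{s4} derives Theorem~\ref{lower}.

\subsection{Future works}
Theorem~\ref{lower} leaves room for exceptional realizations. We do not know whether its exponential lower bound holds for every realization. The best constant in the exponent of Theorem~\ref{flow} also remains open.

\section{MLP approximations}\label{s2}

\subsection{Chaining and moment estimates}
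We begin with the Kolmogorov--Chentsov argument, in a form with explicit constants. It is used for both the upper and the lower bounds.

\begin{lemma}[Chaining]\label{chain}
Let $d\in\N$, $p\ge2d$, $\Lambda\ge0$. Let $F$ be a continuous random field on $[0,1]^d$ with values in a Euclidean space such that $\norm{F(x)-F(y)}_p\le\Lambda\norm{x-y}$ for all $x,y$. Then for every integer $k\ge0$ there is a random variable $\Delta_k$ such that for all $q\in[1,\infty]$
\[
\norm{F}_{L^\infty}\le2^{kd/q}\norm{F}_{L^q}+\Delta_k,\qquad\norm{\Delta_k}_p\le5\sqrt d\,\Lambda\,2^{-k/2}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{chain}]
Let $F_Q$ be the mean of $F$ over a cube $Q$. Let $\Delta_k=\sum_{i\ge k}\max\norm{F_{Q'}-F_Q}$, where the maximum runs over the $2^{(i+1)d}$ dyadic cubes $Q'$ of side $2^{-i-1}$ and $Q$ is the parent of $Q'$. By continuity, $\norm{F(x)}\le\norm{F_Q}+\Delta_k$ for every dyadic cube $Q\ni x$ of side $2^{-k}$. H\"older's inequality gives $\norm{F_Q}\le2^{kd/q}\norm{F}_{L^q}$ for such $Q$. In the $i$-th summand, Minkowski's inequality gives $\norm{F_{Q'}-F_Q}_p\le\Lambda\sqrt d\,2^{-i}$. Since $d/p\le1/2$, we get $\norm{\Delta_k}_p\le\sum_{i\ge k}2^{(i+1)/2}\Lambda\sqrt d\,2^{-i}\le5\sqrt d\,\Lambda2^{-k/2}$.
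\end{proof}

In the rest of this section we fix $d,K\in\N$ and data in $\cC_d$, and we write $Y^{t,x}=Y^{0,K,t,x}$.

\begin{lemma}\label{mom}
Assume Setting~\ref{set}. There exists $C_0\ge1$, depending only on $c,T$, such that the following holds for all $p\ge2$, $0\le t\le s\le T$, $x,y\in\R^d$.
\begin{enumerate}[(i)]
\item We have $\norm{Y^{t,x}_s-Y^{t,y}_s}_p\le C_0e^{C_0p(s-t)}\norm{x-y}$.
\item Let $V(t,x)=e^{C_0p(T-t)}(d^c+\norm{x})$. Then
\begin{equation}\label{V}
\begin{gathered}
\norm{V(s,Y^{t,x}_s)}_p\le C_0V(t,x),\\
|g(x)|\le C_0V(T,x),\qquad|f(0)|\le C_0V(t,x).
\end{gathered}
\end{equation}
\item If $\sup\norm{\sigma}\le cd^c$, then \eqref{V} also holds for $V(t,x)=\sqrt p\,d^c+\norm{x}$. If $\sup|g|\le cd^c$, then \eqref{V} also holds for $V(t,x)=d^c$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{mom}]
We use the inequality $\norm{\int_t^sH_r\,dW_r}_p^2\le(p-1)\int_t^s\norm{H_r}_p^2\,dr$, a standard consequence of It\^o's formula, cf.\ \cite{Zak}. Let $a(s)$ be either $\sup_{r\in[t,s]}\norm{Y^{t,x}_r-Y_r^{t,y}}_p$ or $d^c+\sup_{r\in[t,s]}\norm{Y^{t,x}_r}_p$. Both are finite. The Lipschitz condition and the bound $\max\{\norm{\mu(z)},\norm{\sigma(z)}\}\le c(d^c+\norm{z})$ give in both cases
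\[
a(s)^2\le3a(t)^2+3c^2(T+p)\int_t^sa(r)^2\,dr .
\]
Gronwall's inequality proves (i) and the first inequality in \eqref{V}. If $\sup\norm\sigma\le cd^c$, then the second choice of $a$ satisfies $a(s)\le a(t)+c\sqrt{pT}d^c+c\int_t^sa(r)\,dr$. Hence $a(s)\le C(\sqrt p\,d^c+\norm x)$. All remaining assertions follow directly from the definition of $\cC_d$.
\end{proof}

From now on $V$ denotes any of the weights in Lemma~\ref{mom} that applies to the data. Consider the Picard iterates $v_0=0$,
\[
v_{k+1}(t,x)=\E[g(Y_T^{t,x})]+\int_t^T\E[f(v_k(s,Y^{t,x}_s))]\,ds .
\]
Induction and \eqref{V} give $|v_{k+1}-v_k|(t,x)\le CV(t,x)(C(T-t))^k/k!$. Induction and Lemma~\ref{mom}(i) with $p=2$ show that $v_k(t,\cdot)$ is $Ce^{C(T-t)}$-Lipschitz. Hence the iterates converge to a function $u_K$ with
\begin{equation}\label{uK}
\begin{gathered}
u_K(t,x)=\E[g(Y_T^{t,x})]+\int_t^T\E[f(u_K(s,Y^{t,x}_s))]\,ds,\\
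|u_K|\le CV,\qquad|u_K(t,x)-u_K(t,y)|\le C\norm{x-y}.
\end{gathered}
\end{equation}

\subsection{Error bounds with explicit dependence on the exponent}
For an even integer $p\ge2$ let
\[
\Psi(z)=\sum_{j=1}^{p/2}\frac{z^{2j}}{(2j)!},\qquad\norm{\xi}_\Psi=\inf\{B>0\colon\E[\Psi(\xi/B)]\le1\}.
\]
This Orlicz norm satisfies $\norm{1}_\Psi\le1$ and $\norm\xi_p\le p\norm\xi_\Psi$. Moreover, for $a\ge0$ we have $\Psi(az)\le\max\{a^2,a^p\}\Psi(z)$.

\begin{lemma}\label{orl}
Let $\xi_1,\dots,\xi_N$ be independent and identically distributed. Let $B>0$ and $\beta\ge1/N$ satisfy $\E[\Psi(\xi_1/B)]\le\beta$. Then
\[
|\E[\xi_1]|\le B\sqrt{2\beta},\qquad\Bigl\lVert\frac1N\sum_{i=1}^N(\xi_i-\E[\xi_i])\Bigr\rVert_\Psi\le3B\sqrt{\beta/N}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{orl}]
The first bound follows from $z^2\le2\Psi(z)$. Let $(\xi_i')$ be an independent copy of $(\xi_i)$ and put $\zeta_i=(\xi_i-\xi_i')/(2B\sqrt{2N\beta})$. Convexity and $2N\beta\ge1$ give $\E[\Psi(\zeta_i)]\le1/(2N)$. The odd moments of $\zeta_i$ of order less than $p$ vanish. The multinomial theorem therefore yields
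\[
1+\E\Bigl[\Psi\Bigl(\sum_i\zeta_i\Bigr)\Bigr]=\sum_{j_1+\dots+j_N\le p/2}\ \prod_i\frac{\E[\zeta_i^{2j_i}]}{(2j_i)!}\le\Bigl(1+\frac1{2N}\Bigr)^N\le2 .
\]
Jensen's inequality with respect to $(\xi_i')$ gives $\norm{\sum_i(\xi_i-\E[\xi_i])}_\Psi\le2B\sqrt{2N\beta}$, which implies the second bound.
\end{proof}

\begin{lemma}\label{err}
Assume Setting~\ref{set}. For all even $p\ge2$, $n,m\in\N$, $t\in[0,T]$, $x,y\in\R^d$ we have
\begin{align}
\norm{U^{0,K}_{n,m}(t,x)-u_K(t,x)}_p&\le p\,C^ne^mm^{-n/2}V(t,x),\label{e1}\\
\norm{U^{0,K}_{n,m}(t,x)-U^{0,K}_{n,m}(t,y)}_p&\le C^ne^{C_0p(T-t)}\norm{x-y},\label{e2}\\
\norm{U^{0,K}_{n,m}(t,x)}_p&\le C^nV(t,x).\label{e3}
\end{align}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{err}]
Write $U_n=U^{0,K}_{n,m}$. In \eqref{mlp} the summands belonging to one level are independent and identically distributed. Each inner approximation is a copy of $U_\ell$ or $U_{\ell-1}$ which is independent of the point where it is evaluated, cf.\ \cite[Lemma~2.2]{NN}.

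Let $\lambda_n$ be the best constant that can replace $C^n$ in \eqref{e2}, or in \eqref{e3}. Conditioning on the evaluation points, the triangle inequality, and Lemma~\ref{mom} give $\lambda_0=0$ and $\lambda_n\le C+C\sum_{\ell<n}\lambda_\ell$. This proves \eqref{e2} and \eqref{e3}.

To prove \eqref{e1}, let $w(t)=e^{m(T-t)/T}$ and
\[
E_n=\sup_{t\in[0,T],\,x\in\R^d}\frac{\norm{U_n(t,x)-u_K(t,x)}_\Psi}{w(t)V(t,x)} .
\]
These numbers are finite by \eqref{uK} and \eqref{e3}, and $E_0\le C$. Fix $(t,x)$, let $S=S_t^0$, and put
\[
\xi_\ell=(T-t)(f\circ U_\ell-f\circ u_K)(S,Y_S^{t,x}),\qquad B_\ell=cTC_0E_\ell\,w(t)V(t,x).
\]
If $E_\ell=0$, then $\xi_\ell=0$ almost surely. Otherwise
\[
\frac{|\xi_\ell|}{B_\ell}\le a\,\frac{|U_\ell-u_K|(S,Y^{t,x}_S)}{E_\ell\,w(S)V(S,Y_S^{t,x})},\qquad a=\frac{(T-t)w(S)}{Tw(t)}\cdot\frac{V(S,Y_S^{t,x})}{C_0V(t,x)} .
\]
The first factor of $a$ is at most $1$. By \eqref{V}, the second factor has second and $p$-th moments at most $1$, given $S$. Conditioning on $(S,Y^{t,x}_S)$ therefore shows that
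\begin{equation}\label{gain}
\E[\Psi(\xi_\ell/B_\ell)]\le\E[a^2+a^p]\le\frac{2(T-t)}{T^2}\int_t^Te^{-2m(s-t)/T}\,ds\le\frac1m .
\end{equation}
A telescoping sum and \eqref{uK} give $\E[U_n(t,x)]-u_K(t,x)=\E[\xi_{n-1}]$. By Lemma~\ref{orl} and \eqref{gain}, this is at most $B_{n-1}\sqrt{2/m}$ in absolute value.

Next we bound $U_n(t,x)-\E[U_n(t,x)]$ term by term. By \eqref{V} and Lemma~\ref{orl} with $\beta=1$, the centered first sum in \eqref{mlp} has $\Psi$-norm at most $Cm^{-n/2}V(t,x)$. The level $\ell=0$ is deterministic. A level $\ell\ge1$ is the difference of an average of $m^{n-\ell}\ge m$ independent copies of $\xi_\ell$ and an average of as many independent copies of $\xi_{\ell-1}$. By Lemma~\ref{orl} with $\beta=1/m$, its centered version has $\Psi$-norm at most $3(B_\ell+B_{\ell-1})m^{-(n-\ell+1)/2}$. Altogether,
\[
E_n\le Cm^{-n/2}+C\sum_{\ell=0}^{n-1}m^{-(n-\ell)/2}E_\ell .
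\]
Induction gives $m^{n/2}E_n\le C^n$ for $n\ge1$. Since $w\le e^m$ and $\norm\cdot_p\le p\norm\cdot_\Psi$, we obtain \eqref{e1}.
\end{proof}

\subsection{Complexity analysis}
We use the known $L^2$-estimate \cite[Proposition~4.1]{HJKN}, see also \cite[Lemma~2.4]{NN}. In Setting~\ref{set} it states for all $n,m,K\in\N$, $x\in[0,1]^d$ that
\begin{equation}\label{L2}
\norm{U^{0,K}_{n,m}(0,x)-u(0,x)}_2\le Cd^C\bigl(C^ne^{m/2}m^{-n/2}+K^{-1/2}\bigr).
\end{equation}
Letting $n=m\to\infty$ in \eqref{L2} and in \eqref{e1} with $p=2$ gives
\begin{equation}\label{bias}
\sup_{x\in[0,1]^d}|u_K(0,x)-u(0,x)|\le Cd^CK^{-1/2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{upper}]
In this proof constants may also depend on $\fp$ and $\delta$. Fix $\vartheta\in(0,1/4)$ with $2(2+\vartheta)/(1-2\vartheta)\le4+\delta$. Let $F=U^{0,K}_{n,m}(0,\cdot)-u_K(0,\cdot)$, which is a continuous random field. We claim that
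\begin{equation}\label{claim}
\bigl\lVert\,\norm F_{L^q}\bigr\rVert_\fp\le\Gamma\,C^ne^mm^{-(1-\vartheta)n/2},
\end{equation}
where $\Gamma=Cd^Ce^{C\min\{q,d\}}$ in item~(i) and $\Gamma=Cd^C$ in item~(ii). For even $p\ge\fp$, Tonelli's theorem and \eqref{e1} give
\begin{equation}\label{ton}
\bigl\lVert\,\norm F_{L^p}\bigr\rVert_\fp\le pV_pC^ne^mm^{-n/2},
\end{equation}
with $V_p=2d^ce^{C_0pT}$ in item~(i) and $V_p=2\sqrt p\,d^c$ in item~(ii). In item~(i) with $q\le d$, the claim follows by taking the least even $p\ge\max\{q,\fp\}$.

In all other cases it suffices to treat $q=\infty$. By \eqref{uK} and \eqref{e2}, Lemma~\ref{chain} applies with the least even exponent not below $\max\{2d,\fp\}$ and with $\Lambda=C^ne^{C_1d}$ for a constant $C_1$. Let $k$ be the least integer with $2^k\ge e^{2C_1d}m^n$. Then for every $p\ge1$
\[
\bigl\lVert\,\norm F_{L^\infty}\bigr\rVert_\fp\le\bigl(2e^{2C_1d}m^n\bigr)^{d/p}\bigl\lVert\,\norm F_{L^p}\bigr\rVert_\fp+5\sqrt d\,C^nm^{-n/2}.
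\]
In item~(i) take the least even $p\ge\max\{2d/\vartheta,\fp\}$, so that the first factor on the right is at most $2e^{C_1d}m^{\vartheta n/2}$. In item~(ii) take the least even $p\ge\max\{2d^2/\vartheta,\fp\}$, so that it is at most $2e^{C_1}m^{\vartheta n/2}$. In both cases \eqref{ton} proves \eqref{claim}.

Now let $m=M_n$, $K=m^n$. We have $M_n\le n$, $M_n\to\infty$, and $\sup_nM_{n+1}/M_n<\infty$. Hence \eqref{bias} and \eqref{claim} bound the error by $C_2\Gamma M_n^{-(1-2\vartheta)n/2}$ for a constant $C_2$. Let $n$ be the least index for which this is at most $\epsilon$. If $n=1$, then $3cd^cK(3m)^n=9cd^c$. Otherwise, minimality of $n$ gives
\[
K(3m)^n=3^nM_n^{2n}\le C\bigl(M_{n-1}^{n-1}\bigr)^{2+\vartheta}\le C(C_2\Gamma/\epsilon)^{4+\delta}.
\]
Both items of Theorem~\ref{upper} follow.
\end{proof}

\section{Stochastic flows}\label{s3}

\subsection{The diffusion coefficient}
For $y,z\in\R$ let
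\[
y\diamond z=\tfrac12(|y+z|-|y-z|)=\sgn(y)\sgn(z)\min\{|y|,|z|\}.
\]
This operation is symmetric and $1$-Lipschitz in each argument. If $|z|\le|y|$, then $y\diamond z=\sgn(y)z$.

\begin{setting}\label{con}
Let $\gamma,T\in(0,\infty)$, $D\in\N$, and $L=\lfloor\gamma^2TD/200\rfloor$. For $r\in\R$, $l\in\Z$ let
\begin{gather*}
\chi(r)=\max\{0,\min\{r-1,16-r\}\},\qquad\psi(r)=\max\{0,1-|r-5|\},\\
\chi_l(r)=8^l\chi(8^{-l}r),\qquad\psi_l(r)=8^l\psi(8^{-l}r).
\end{gather*}
For $\nu\in\{0,1\}$ let $\chi^\nu$ and $\psi^\nu$ be the sums of the $\chi_l$ and of the $\psi_l$, respectively, over all $l\in\{0,\dots,L-1\}$ with $l\equiv\nu\pmod 2$. On $\R^{2D+1}$ use the affine coordinates
\[
R=2x_1,\qquad z^\nu_i=\sqrt D\,(x_{1+\nu D+i}-\tfrac12),\qquad\nu\in\{0,1\},\ 1\le i\le D .
\]
Let $\sigma_D\colon\R^{2D+1}\to\R^{(2D+1)\times(2D+1)}$ be the diffusion coefficient, in the coordinates $x$, of the system
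\begin{equation}\label{sde}
\begin{aligned}
dR&=\frac\gamma{\sqrt D}\sum_{j=1}^D\bigl(z_j^0\diamond\chi^0(R)+z^1_j\diamond\chi^1(R)\bigr)\,dW_j,\\
dz_i^{1-\nu}&=\frac{1000\gamma}{\sqrt D}\sum_{j=1}^D\Bigl(z_j^\nu\diamond\bigl[\psi^\nu(R)\diamond(|z^\nu_i|-3R)\bigr]\Bigr)\,dW_j .
\end{aligned}
\end{equation}
Here $W=(W_1,\dots,W_D)$ is a standard Brownian motion, and the last $D+1$ columns of $\sigma_D$ are zero.
\end{setting}

The function $\chi_l$ is positive exactly on $8^l(1,16)$ and is less than $8\cdot8^l$. The function $\psi_l$ is positive exactly on $8^l(4,6)$ and is at most $8^l$.

\begin{lemma}\label{lip}
Assume Setting~\ref{con}. Then $\sigma_D$ is $(2\cdot10^4\gamma)$-Lipschitz, $\sigma_D(0)=0$, and the first row of $\sigma_D(x)$ has norm at most $2\gamma|x_1|$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lip}]
Each of $\chi^\nu,\psi^\nu$ is a sum of $1$-Lipschitz functions with disjoint supports. It is therefore $1$-Lipschitz, and it vanishes at $0$. This proves the last two assertions. Denote differences between two points by $\delta$. Then $|\delta R|\le2\norm{\delta x}$ and $D^{-1}\sum_{\nu,i}|\delta z_i^\nu|^2\le\norm{\delta x}^2$. To pass to the coordinates $x$, the first line of \eqref{sde} is divided by $2$ and the second by $\sqrt D$. Hence
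\begin{align*}
\norm{\delta\sigma_D}^2&\le\frac{\gamma^2}{4D}\sum_j\bigl(|\delta z^0_j|+|\delta z_j^1|+2|\delta R|\bigr)^2+\frac{10^6\gamma^2}{D^2}\sum_{\nu,i,j}\bigl(|\delta z^\nu_j|+|\delta z_i^\nu|+4|\delta R|\bigr)^2\\
&\le\bigl(\tfrac34\cdot17+3\cdot10^6\cdot130\bigr)\gamma^2\norm{\delta x}^2\le4\cdot10^8\gamma^2\norm{\delta x}^2 .\qedhere
\end{align*}
\end{proof}

\subsection{Storing signs in the starting point}
Assume $L\ge1$, let $K\ge L$ be an integer, and put $k_l=\lfloor lK/L\rfloor$. The steps $k_l\le k<k_{l+1}$ form the $l$-th \emph{window}. Given $s_0,\dots,s_{L-1}\in\{-1,1\}^D$, define
\begin{equation}\label{ideal}
\begin{gathered}
b_{l,k}=\frac\gamma{\sqrt D}\bigl\langle s_l,W(\tfrac{(k+1)T}K)-W(\tfrac{kT}K)\bigr\rangle,\\
\widehat R_0=2,\qquad\widehat R_{k+1}=\widehat R_k+\sum_{l=0}^{L-1}\chi_l(\widehat R_k)\,b_{l,k}.
\end{gathered}
\end{equation}
This is the recursion that $R$ would follow if the registers always displayed the prescribed signs. We call the $l$-th window \emph{good} if the numbers $r_k=8^{-l}\widehat R_k$ satisfy for all $k_l\le k\le k'\le k_{l+1}$ that
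\begin{equation}\label{good}
1\le r_k\le20,\quad r_{k'}\ge r_k-1,\quad r_{k_{l+1}}\ge12,\quad J_l:=\sum_{h=k_l}^{k_{l+1}-1}\psi(r_h)\,b_{l,h}\ge\frac16 .
\end{equation}
The next lemma is deterministic, so the signs may depend on the whole path of $W$.

\begin{lemma}\label{shoe}
Assume Setting~\ref{con} with $D\ge1600$ and $K\ge L\ge1$. Fix a path of $W$ and signs $s_0,\dots,s_{L-1}$ for which all windows are good. Then there is a starting point in $[0,1]^{2D+1}$ for which the Euler--Maruyama scheme for \eqref{sde} with $K$ steps satisfies $R_k=\widehat R_k$ for all $k\le K$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{shoe}]
First we choose the starting point. For $k_l\le k\le k_{l+1}$ and $z\in\R$ let
\[
G_{l,k}(z)=1000\sum_{h=k_l}^{k-1}\bigl[\psi_l(\widehat R_h)\diamond(|z|-3\widehat R_h)\bigr]b_{l,h},\qquad G_l=G_{l,k_{l+1}} .
\]
The function $G_l$ is continuous. Whenever $\psi_l(\widehat R_h)\neq0$, we have $3\widehat R_h\in8^l(12,18)$ and $\psi_l(\widehat R_h)\le8^l$. Therefore
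\begin{equation}\label{ends}
G_l(\pm8\cdot8^l)=-1000\cdot8^lJ_l,\qquad G_l(\pm20\cdot8^l)=1000\cdot8^lJ_l .
\end{equation}
Fix $i\in\{1,\dots,D\}$ and let $I_l=s_{l,i}\,8^l\,[8,20]$ for $0\le l<L$. Define continuous functions of $\zeta\in\R$ by
\[
\zeta_{-1}=0,\qquad\zeta_0=\zeta,\qquad\zeta_{l+1}=\zeta_{l-1}+G_l(\zeta_l).
\]
We claim that there are compact intervals $I_0=Q_0\supseteq Q_1\supseteq\dots\supseteq Q_{L-1}$ with $\zeta_l(Q_l)=I_l$. Suppose $Q_0,\dots,Q_l$ are constructed, where $l\le L-2$. On $Q_l$ we have $|\zeta_{l-1}|\le\frac52 8^l$, and $\zeta_l$ attains both endpoints of $I_l$. Since $1000J_l-\frac52>160$, \eqref{ends} and the intermediate value theorem give
\[
\zeta_{l+1}(Q_l)\supseteq8^l[-160,160]\supseteq I_{l+1}.
\]
Hence $\zeta_{l+1}$ maps some compact subinterval $Q_{l+1}$ of $Q_l$ onto $I_{l+1}$. This proves the claim. Choose $\zeta\in Q_{L-1}$ and denote the resulting values by $\zeta_{l,i}$. Then
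\begin{equation}\label{signs}
\sgn(\zeta_{l,i})=s_{l,i},\qquad|\zeta_{l,i}|\ge8\cdot8^l\qquad(0\le l<L).
\end{equation}
We start the scheme at $R=2$, $z_i^0=\zeta_{0,i}$, $z_i^1=0$. This point lies in the unit cube because $|\zeta_{0,i}|\le20\le\sqrt D/2$.

Next we identify the trajectory. The scheme commutes with affine changes of coordinates, so we may work with \eqref{sde}. We show by induction on $k$ that for $k_l\le k\le k_{l+1}$, $\nu\equiv l\pmod2$, and all $i$, the state after $k$ steps is
\begin{equation}\label{state}
R=\widehat R_k,\qquad z_i^\nu=\zeta_{l,i},\qquad z_i^{1-\nu}=\zeta_{l-1,i}+G_{l,k}(\zeta_{l,i}).
\end{equation}
This holds for $k=0$. At the common endpoint of two windows the two descriptions agree, by the recursion for $\zeta_l$. Suppose that \eqref{state} holds for some $k_l\le k<k_{l+1}$.

Since $r_k\in[1,20]$, we have $\psi^{1-\nu}(R)=0$, $\psi^\nu(R)=\psi_l(R)$, and $\chi^\nu(R)=\chi_l(R)$. Thus $z^\nu$ does not move. By \eqref{signs}, both operations $z_j^\nu\diamond(\cdot)$ in \eqref{sde} are multiplications by $s_{l,j}$. Hence $z_i^{1-\nu}$ increases by $G_{l,k+1}(\zeta_{l,i})-G_{l,k}(\zeta_{l,i})$, and $z^\nu$ contributes $\chi_l(R)b_{l,k}$ to the increment of $R$.

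It remains to find the contribution of $z^{1-\nu}$ to this increment. The number $\chi^{1-\nu}(R)$ can be nonzero only in the following two cases.
\begin{enumerate}[(a)]
\item $r_k<2$ and $l\ge1$. By \eqref{good}, $r_h<3$ for $k_l\le h\le k$. Thus $G_{l,k}=0$ and $z_j^{1-\nu}=\zeta_{l-1,j}$. Since $\chi^{1-\nu}(R)=\chi_{l-1}(R)$, the contribution is $\chi_{l-1}(R)b_{l-1,k}$ by \eqref{signs}.
\item $r_k>8$ and $l\le L-2$. By \eqref{good}, $r_h>7$ for $k\le h\le k_{l+1}$. Thus $G_{l,k}=G_l$ and $z_j^{1-\nu}=\zeta_{l+1,j}$. Since $\chi^{1-\nu}(R)=\chi_{l+1}(R)$, the contribution is $\chi_{l+1}(R)b_{l+1,k}$ by \eqref{signs}.
\end{enumerate}
In every case the increment of $R$ is the one in \eqref{ideal}. This finishes the induction and proves Lemma~\ref{shoe}.
\end{proof}

\subsection{Choosing the signs}
We first show that \eqref{good} holds for every sequence which nearly solves $\rho'=A\chi(\rho)$. Put
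\[
\eta=e^{-16}/2000,\qquad H_0=\lceil2000/\eta\rceil .
\]

\begin{lemma}\label{ode}
Let $H\ge H_0$ be an integer, $A\in[5,16]$, $r_0\in[\frac32,\frac52]$. Let $r_1,\dots,r_H,J\in\R$ satisfy
\begin{equation}\label{near}
\max_{k\le H}\Bigl|r_k-r_0-\frac AH\sum_{h<k}\chi(r_h)\Bigr|\le\eta,\qquad\Bigl|J-\frac AH\sum_{h<H}\psi(r_h)\Bigr|\le\eta .
\end{equation}
Then $r_H\ge12$, $J\ge\frac16$, and for all $0\le k\le k'\le H$ we have $1\le r_k\le20$ and $r_{k'}\ge r_k-1$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{ode}]
Let $\rho'=A\chi(\rho)$, $\rho(0)=r_0$. Then $\rho$ is increasing, $\frac32\le\rho<16$, and $\rho'\le120$. Since $\int_{3/2}^{15}dr/\chi(r)=\ln(112.5)<5\le A$, we have $\rho(1)\ge15$. Consequently
\[
A\int_0^1\psi(\rho(t))\,dt=\int_4^6\frac{\psi(r)}{\chi(r)}\,dr\ge\frac15 .
\]
The functions $A\chi\circ\rho$ and $A\psi\circ\rho$ are $2000$-Lipschitz. Their left Riemann sums of mesh $1/H$ over $[0,k/H]$ therefore have error at most $\eta$. The discrete Gronwall inequality gives $|r_k-\rho(k/H)|\le2\eta e^{16}=10^{-3}$. This proves the assertions on $(r_k)$ and shows that $J\ge\frac15-2\eta-16\cdot10^{-3}\ge\frac16$.
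\end{proof}

\begin{lemma}[Growth of the Euler--Maruyama flow]\label{growth}
There exists an absolute constant $\kappa_0>0$ with the following property. Assume Setting~\ref{con} with $D\ge1600$, $L\ge1$, and let $K\ge H_0L$. Let $F_K(x)$ be the first coordinate $x_1$ at time $T$ of the Euler--Maruyama scheme for $\sigma_D$ with $K$ steps and starting point $x$. Then
\[
\P\Bigl(\max_{x\in[0,1]^{2D+1}}F_K(x)\ge\tfrac34\,8^L\Bigr)\ge1-18Le^{-\kappa_0D}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{growth}]
Let $\xi_k=\sqrt{K/T}\,(W(\frac{(k+1)T}K)-W(\frac{kT}K))$. After enlarging the probability space, let $\xi'_0,\dots,\xi'_{L-1}$ be further independent standard Gaussian vectors in $\R^D$. Define
\[
Z_l=\frac1{\sqrt2}\Bigl(\xi_l'+\frac1{\sqrt{k_{l+1}-k_l}}\sum_{k=k_l}^{k_{l+1}-1}\xi_k\Bigr),\qquad s_l=\sgn(Z_l),\qquad v_l=\frac{s_l}{\sqrt D},
\]
with the sign taken componentwise. The $Z_l$ are independent standard Gaussian vectors. The extra noise $\xi'_l$ keeps the conditional law of the increments nondegenerate. Put $v_{-1}=v_L=0$ and $b_{-1,k}=b_{L,k}=0$. We shall prove for every $l$ that
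\begin{equation}\label{one}
\P\bigl(8^{-l}\widehat R_{k_l}\in[\tfrac32,\tfrac52]\text{ and the $l$-th window is not good}\bigr)\le18e^{-\kappa_0D}.
\end{equation}
This suffices. Indeed, $\widehat R_0=2$, and a good $l$-th window ends with $8^{-l-1}\widehat R_{k_{l+1}}\in[\frac32,\frac52]$. Hence all windows are good with probability at least $1-18Le^{-\kappa_0D}$. On that event Lemma~\ref{shoe} gives a point $x$ with $2F_K(x)=\widehat R_K\ge\frac328^L$.

Fix $l$, put $H=k_{l+1}-k_l\ge H_0$, and renumber the steps of this window as $0,\dots,H-1$. Let $\alpha=\gamma\sqrt{DHT/K}$ and $A=\alpha/\sqrt\pi$. Since $K/(2L)\le H\le2K/L$ and $200L\le\gamma^2TD\le400L$, we have $\alpha^2\in[100,800]$ and $A\in[5,16]$.

Write $\xi_k=(2H)^{-1/2}Z_l+\widetilde\xi_k$ within the window. The family $(\widetilde\xi_k)_{k<H}$ is centered Gaussian with
\begin{equation}\label{cov}
\E[\widetilde\xi_k\widetilde\xi_h^\top]=\Bigl(\mathbf 1_{\{k=h\}}-\frac1{2H}\Bigr)\mathrm{Id}_D .
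\end{equation}
It is independent of the $\sigma$-algebra $\mathcal G$ generated by $Z_0,\dots,Z_{L-1}$ and by the increments in earlier windows. The initial value $r_0=8^{-l}\widehat R_{k_l}$ is $\mathcal G$-measurable. For $j\in\{-1,0,1\}$ we have
\begin{equation}\label{split}
b_{l+j,k}=\frac{A_j}H+\frac\alpha{\sqrt{HD}}\langle v_{l+j},\widetilde\xi_k\rangle,\qquad A_j=\frac\alpha{\sqrt{2D}}\langle v_{l+j},Z_l\rangle .
\end{equation}
The variable $A_0=\frac{\alpha}{\sqrt2D}\sum_i|Z_{l,i}|$ has mean $A$ and is an $(\alpha/\sqrt{2D})$-Lipschitz function of $Z_l$. The variables $A_{\pm1}$ are centered Gaussian with variance at most $\alpha^2/(2D)$, because $v_{l\pm1}$ is independent of $Z_l$. Let $\eta_1=\eta/140$ and $\kappa_0=\eta_1^2/1600$. Gaussian concentration gives
\begin{equation}\label{p1}
\P\bigl(\max\{|A_0-A|,|A_{-1}|,|A_1|\}>\eta_1\bigr)\le6e^{-\kappa_0D}.
\end{equation}

Next consider the recursion with three terms only,
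\[
\bar r_0=r_0,\qquad\bar r_{k+1}=\bar r_k+\sum_{|j|\le1}\chi_j(\bar r_k)\,b_{l+j,k},\qquad\bar J=\sum_{k<H}\psi(\bar r_k)\,b_{l,k},
\]
and its noise parts
\[
N_k=\frac\alpha{\sqrt{HD}}\sum_{h<k}\sum_{|j|\le1}\chi_j(\bar r_h)\langle v_{l+j},\widetilde\xi_h\rangle,\qquad N'=\frac\alpha{\sqrt{HD}}\sum_{h<H}\psi(\bar r_h)\langle v_l,\widetilde\xi_h\rangle .
\]
Given $\mathcal G$, these are functions of the orthogonal projections of the $\widetilde\xi_h$ onto the space $E=\operatorname{span}\{v_{l-1},v_l,v_{l+1}\}$. By \eqref{cov}, the joint covariance of these projections on $E^H$ has the eigenvalue $\frac12$ with multiplicity $\dim E\le3$, and all its other eigenvalues equal $1$. Their conditional density is therefore at most $2^{3/2}<3$ times the standard Gaussian density on $E^H$.

Under the standard Gaussian law on $E^H$, the sequence $(N_k)$ and the partial sums of $N'$ are martingales with conditionally Gaussian increments. Since $\sum_{|j|\le1}\chi_j\le70$ and $\psi\le1$, their total conditional variances are at most $70^2\alpha^2/D$ and $\alpha^2/D$. The exponential martingale inequality and the density bound yield
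\begin{equation}\label{p2}
\P\Bigl(\max_{k\le H}|N_k|>70\eta_1\ \text{ or }\ |N'|>\eta_1\Bigr)\le3\cdot4e^{-\eta_1^2D/(2\alpha^2)}\le12e^{-\kappa_0D}.
\end{equation}

Outside the events in \eqref{p1} and \eqref{p2}, the decomposition \eqref{split} shows that $(\bar r_k)$ and $\bar J$ satisfy \eqref{near}, with errors at most $140\eta_1=\eta$ and $2\eta_1$. If moreover $r_0\in[\frac32,\frac52]$, then Lemma~\ref{ode} applies. In particular, all $\bar r_k$ lie in $[1,20]$, where $\chi_j$ vanishes for $|j|\ge2$. Since $8^{-l}\chi_{l+j}(8^lr)=\chi_j(r)$, induction shows that $\bar r_k=8^{-l}\widehat R_{k_l+k}$ for all $k\le H$. Hence $\bar J=J_l$ and the window is good. This establishes \eqref{one}, and Lemma~\ref{growth} follows.
\end{proof}

\subsection{Growth of the exact flow}

\begin{proof}[Proof of Theorem~\ref{flow}]
It\^o's formula and Gronwall's inequality give $\norm{X^x_T-X^y_T}_p\le e^{(p-1)c^2T/2}\norm{x-y}$ for $p\ge2$. Moreover, $X^0=0$. Lemma~\ref{chain} with $p=2d$, $k=0$, $q=1$ proves item~(i).

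For item~(ii) let $\gamma=c/(2\cdot10^4)$ and $D=\lfloor(d-1)/2\rfloor$. Let $\sigma$ be $\sigma_D$, extended by zeros. By Lemma~\ref{lip} it is admissible. Let $F(x)$ be the first coordinate of $X^x_T$, viewed as a function of the first $2D+1$ variables. By the estimate above and Lemma~\ref{mom}(i), Lemma~\ref{chain} applies to $F_K-F$ with a constant $\Lambda$ independent of $K$. Strong convergence of the Euler--Maruyama scheme gives $\E[\norm{F_K-F}_{L^2}^2]\to0$. Letting first $K\to\infty$ and then $k\to\infty$ in Lemma~\ref{chain} shows that $\E[\norm{F_K-F}_{L^\infty}]\to0$. For large $d$, Lemma~\ref{growth} therefore implies
\[
\P\bigl(\max F\ge\tfrac128^L\bigr)\ge1-18Le^{-\kappa_0D}.
\]
Since $L=\lfloor c^2TD/(8\cdot10^{10})\rfloor$, item~(ii) follows.
\end{proof}

\section{Lower bounds for MLP approximations}\label{s4}

To treat all exponents $q$ with one equation, we place copies of $\sigma_D$ of different sizes side by side. One further coordinate rules out coarse time grids.

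\begin{proof}[Proof of Theorem~\ref{lower}]
Let $\gamma=10^{-4}$, $a=\min\{1,T^{-1/2}\}$, and $j_*=\lfloor\log_2d\rfloor-3$. Let $\sigma$ be block diagonal with blocks $\sigma_{2^j}$, $1\le j\le j_*$, each depending only on its own coordinates, and let all other entries be zero. The blocks occupy fewer than $d$ coordinates, and we leave the last coordinate free. Let $i_j$ be the first index of the $j$-th block and define
\[
\mu(x)=(0,\dots,0,x_d+d^4),\qquad g(x)=a\Bigl(\sum_{j=1}^{j_*}\frac{|x_{i_j}|}{j^2}-x_d\Bigr).
\]
By Lemma~\ref{lip}, $\sigma$ is $2$-Lipschitz and $\sigma(0)=0$. The function $g$ is $2a$-Lipschitz and $g(0)=0$. Since $c\ge4$, we obtain $(\mu,\sigma,0,g)\in\cC_d$.

By the last assertion of Lemma~\ref{lip}, the coordinate $i_j$ of the exact SDE solution equals $x_{i_j}$ times a stochastic exponential with bounded integrand. Its absolute value thus has mean $|x_{i_j}|$. The Feynman--Kac formula gives for $x\in[0,1]^d$ that
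\[
u(0,x)=a\Bigl(\sum_{j=1}^{j_*}\frac{x_{i_j}}{j^2}-e^T(x_d+d^4)+d^4\Bigr).
\]
In each block, $\chi^\nu$ and $\psi^\nu$ are ReLU networks with one hidden layer of at most $Cd$ neurons. Every entry of $\sigma$ arises from these and from the coordinates by a bounded number of affine maps and absolute values. Hence $\sigma$ is a ReLU network of bounded depth and width at most $Cd^2$. Multiplication by $v$ affects only the last affine map. The functions $\mu$ and $g$ have one hidden layer of width at most $2d$. This proves item~(i).

For item~(ii) let $\mathfrak s=\min\{q,d\}$, which we assume to be sufficiently large, and let $N=m^n$. Let $F_{i,j}(x)$ be the coordinate $i_j$ of $Y_T^{(0,0,-i),K,0,x}$. A termwise comparison of the power series gives $e^T-(1+T/K)^K\ge T^2/(2K)$. Since $f=0$, we get for all $x\in[0,1]^d$ that
\begin{equation}\label{point}
U^{0,K}_{n,m}(0,x)-u(0,x)\ge a\Bigl(\frac1N\sum_{i=1}^N\sum_{j=1}^{j_*}\frac{|F_{i,j}(x)|}{j^2}-2+\frac{T^2d^4}{2K}\Bigr).
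\end{equation}
If $K\le d^3$, then the right side exceeds $1$ for every realization, and item~(ii) holds. Assume from now on that $K>d^3$.

Consider a block with $D=2^j$. The field $F_{i,j}$ depends only on the $2D+1$ coordinates of that block. Lemmas~\ref{chain} and~\ref{mom}(i), applied in dimension $2D+1$ with $p=4D+2$, give an integer $C_1$, depending only on $c,T$, such that for $k=C_1D$
\begin{equation}\label{inter}
\norm{F_{i,j}}_{L^\infty}\le2^{3C_1D^2/q}\norm{F_{i,j}}_{L^q}+\Delta_k,\qquad\E[\Delta_k]\le e^{-D}.
\end{equation}
Let $\beta=\min\{1/16,\gamma^2T/(1200C_1)\}$ and choose $j$ with $\beta\mathfrak s/2<2^j\le\beta\mathfrak s$. Then $j\le j_*$. For large $\mathfrak s$ we also have $D\ge1600$, $L\ge\gamma^2TD/400$, and $K\ge H_0L$. Moreover,
\[
3C_1D^2/q\le3C_1\beta D\le L .
\]
If $\norm{F_{i,j}}_{L^\infty}\ge\frac348^L$ and $\Delta_k\le\frac14$, then \eqref{inter} gives $\norm{F_{i,j}}_{L^q}\ge\frac124^L$. Lemma~\ref{growth} and Markov's inequality therefore show that
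\begin{equation}\label{each}
\P\bigl(\norm{F_{i,j}}_{L^q}<\tfrac124^L\bigr)\le18Le^{-\kappa_0D}+4e^{-D}\le e^{-\kappa\mathfrak s}
\end{equation}
for some $\kappa>0$ depending only on $c,T$.

The number $L$ is at least a fixed positive multiple of $\mathfrak s$, and $j\le\log_2\mathfrak s$. After decreasing $\kappa$, the condition $N\le e^{\kappa\mathfrak s}$ thus implies $4^L/(2Nj^2)>2+1/a$. On the other hand, \eqref{point} and the triangle inequality give for every $i\le N$ that
\[
\norm{U^{0,K}_{n,m}(0,\cdot)-u(0,\cdot)}_{L^q}\ge a\Bigl(\frac{\norm{F_{i,j}}_{L^q}}{Nj^2}-2\Bigr).
\]
Hence the error can be at most $1$ only if the event in \eqref{each} occurs for all $i\le N$. These $N$ events are independent, which proves item~(ii) and hence Theorem~\ref{lower}.
\end{proof}

Finally, we show that a nonlinearity does not remove the effect. The condition $K\ge m^n$ below includes the choice $K=m^n$ of \cite{NN}.

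\begin{corollary}\label{anyf}
Assume Setting~\ref{set}. There exist $\kappa,C\in(0,\infty)$, depending only on $c,T$, and for every integer $d\ge C$ there exist $\mu,\sigma,g$ with the following property. For every $c$-Lipschitz $f$ with $|Tf(0)|\le c$ we have $(\mu,\sigma,f,g)\in\cC_d$, and for all $n,m,K\in\N$ with $K\ge m^n$ and $(2m)^n\le e^{\kappa d}$ we have
\[
\P\Bigl(\norm{U^{0,K}_{n,m}(0,\cdot)-u(0,\cdot)}_{L^\infty}\le1\Bigr)\le Cd^{-2}.
\]
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{anyf}]
Take $\gamma$ and $a$ as in the preceding proof and let $D=\lfloor(d-2)/2\rfloor$. Let $\mu=0$ and $g(x)=a(|x_1|+x_d)$. Let $\sigma$ consist of the block $\sigma_D$ and the constant entry $\sigma_{dd}=d^3$.

Suppose first that $m^n\le d^2$. The last coordinates in the first sum of \eqref{mlp} contribute a Gaussian variable of variance $a^2Td^6/m^n\ge a^2Td^4$ to $U^{0,K}_{n,m}(0,0)$. This variable is independent of all other terms. Hence the error at $x=0$ is at most $1$ with probability at most $Cd^{-2}$. Since the error is continuous in $x$, the assertion follows.

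Suppose now that $m^n>d^2$. Then $K\ge H_0L$ for large $d$. Let $F(x)$ be the first coordinate of $Y_T^{(0,0,-1),K,0,x}$ and write
\[
U^{0,K}_{n,m}(0,x)-u(0,x)=am^{-n}|F(x)|+G(x).
\]
The fields $F$ and $G$ are independent. By Lemma~\ref{mom}, \eqref{uK}, \eqref{e3}, and \eqref{bias}, we have $\E[|G(x)|]\le C^nd^C$ on $[0,1]^d$. Fix a dense sequence in the cube. Let $x^*$ be its first point with $F(x^*)\ge\frac128^L$, and put $x^*=0$ if there is none. Independence gives $\E[|G(x^*)|]\le C^nd^C$. By Lemma~\ref{growth} and Markov's inequality, outside an event of probability at most $18Le^{-\kappa_0D}+d^{-2}$ the error at $x^*$ is at least
\[
\tfrac12am^{-n}8^L-C^nd^{C+2}.
\]
Here $m^n\le e^{\kappa d}$, $C^n\le e^{\kappa d\log_2C}$, and $L$ is at least a fixed positive multiple of $d$. The displayed quantity thus exceeds $1$ if $\kappa$ is small and $d$ is large. This proves Corollary~\ref{anyf}.
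\end{proof}

\end{document}
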